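# The Flattest Saddles of Unbalanced Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow for the factorization $X\approx WS$ stays on a set $\mathcal M_C=\{W^TW-SS^T=C\}$ fixed by its starting point. Valavi, Liu and Ramadge proved an explicit negative upper bound on the least Hessian eigenvalue at the strict saddles of the balanced set $\mathcal M_0$. We prove such a bound on every $\mathcal M_C$ and determine its best constant. If $X$ is $m\times n$ of rank $r$ and the inner dimension is $k$, our formula is exact for all $X$ and $C$ unless $m+n-r<k<m+n-1$. For those widths we determine the constant within a factor $9/4$. Under the constraint $\|W^TW-SS^T\|_2\le c$ we obtain the exact constant for every width. The main tool is a sharp inequality that pairs the singular values of $WS$ with the absolute eigenvalues of $C$ in opposite order. It holds whether or not $W^TW$ and $SS^T$ commute.

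## 1 Introduction

Approximating a matrix by a product of two factors underlies principal component analysis, linear networks and low-rank adaptation. Baldi and Hornik [2] showed that this non-convex problem has no spurious local minima. Quantitative guarantees need more information. The escape-time bounds of Ge et al. [3] and Jin et al. [4] depend on how negative the least Hessian eigenvalue is at the flattest saddle.

One way to control this eigenvalue is to penalize imbalance between the factors. Ge et al. [5] and Zhu et al. [6] obtain curvature bounds for such regularized objectives. Li et al. [7] and McRae [8] classify critical points without the penalty by passing to a balanced factorization, a step that preserves the sign of the curvature but changes its size. Castin et al. [9] study the conditioning of the Hessian at minimizers.

A second line of work uses the conservation of the imbalance $C=W^TW-SS^T$ under gradient flow [10, 11]. Tarmoun et al. [12] derive convergence rates of the form $\sqrt{c^2+4\sigma^2}$ for spectral initializations and for $C=cI$. Min et al. [13] treat general $C$ by bounding the factors in terms of their imbalance and their product, a viewpoint we also adopt. Zhang and Peyré [14] obtain rates from conserved spectral margins. These results concern the decay of the loss rather than curvature at saddles.

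The closest work is that of Valavi, Liu and Ramadge [1]. They show that saddles become arbitrarily flat along orbits of the general linear group. They then compute the least Hessian eigenvalue at each saddle with $C=0$ and deduce a uniform bound there [1, Theorem 4.3, Corollary 4.2]. For $C\ne0$ they give only a remark on continuity, although a generic initialization has $C\neq0$.

This paper treats every $C$. Let $-\gamma(C)$ be the best uniform upper bound on the least Hessian eigenvalue at strict saddles in $\mathcal M_C$. Two cases of our main theorem are

$$\gamma(C)=\sqrt{\sigma_k^2+\tfrac14\|C\|_2^2}-\sqrt{\sigma_{k+1}^2+\tfrac14\|C\|_2^2}\qquad\text{if }\sigma_k>\sigma_{k+1}>0,\tag{1}$$

$$\gamma(C)=\sqrt{\sigma_r^2+\tfrac14a_r^2}-\tfrac12a_r\qquad\text{if }r\le k<\min\{m,n\}.\tag{2}$$

Here the $\sigma_i$ are the singular values of $X$, and $a_r$ is the $r$-th smallest absolute eigenvalue of $C$. The theorem also covers repeated singular values and larger widths. The obstacle beyond [1] is that $W^TW$ and $SS^T$ need not commute when $C\ne0$, so the Hessian no longer splits into $2\times2$ blocks. We overcome it with an identity between quadratic forms and a count of negative eigenvalues.

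## 2 Preliminaries

Write $[i:j]=\{i,\dots,j\}$. Let $X\in\mathbb R^{m\times n}$ have rank $r\ge1$ and positive singular values $\sigma_1\ge\dots\ge\sigma_r$. Put $\alpha=m-r$ and $\beta=n-r$.

For a symmetric $C\in\mathbb R^{k\times k}$ we use the following notation.

- $a_1\le\dots\le a_k=\|C\|_2$ are the absolute values of its eigenvalues.
- $n_+$ and $n_-$ count its positive and negative eigenvalues.
- $c_i^\pm$ is the positive part of the $i$-th largest eigenvalue of $\pm C$, with $c_i^\pm=\infty$ for $i\le0$.

### 2.1 Matrix Factorization and Imbalance

For $W\in\mathbb R^{m\times k}$ and $S\in\mathbb R^{k\times n}$ let $E=WS-X$ and $J(W,S)=\frac12\|E\|_F^2$. A point is critical when $W^TE=0$ and $ES^T=0$. The quadratic form of the Hessian is

$$D^2J(W,S)[(G,H)]=\|GS+WH\|_F^2+2\langle E,GH\rangle.\tag{3}$$

A strict saddle is a critical point with $\lambda_{\min}(\nabla^2J)<0$. With $\inf\emptyset=\infty$, define

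$$\gamma(C)=\inf\{-\lambda_{\min}(\nabla^2J(W,S)):(W,S)\in\mathcal M_C\text{ is a strict saddle}\}.$$

### 2.2 Pairs and Basic Pair Properties

A *pair* $(P,Q)$ consists of two positive semidefinite $k\times k$ matrices. Its *imbalance* is $P-Q$. Its *modes* $\lambda_1\ge\dots\ge\lambda_k\ge0$ are the square roots of the eigenvalues of $PQ$. If $P=AA^T$ and $Q=BB^T$, the positive modes are the positive singular values of $A^TB$. For $\tau\ge0$ set

$$K_\tau=\begin{bmatrix}P&-\tau I\\-\tau I&Q\end{bmatrix},\qquad\mu_\tau=\mu_\tau(P,Q)=-\lambda_{\min}(K_\tau).$$

The modes and $\mu_\tau$ are unchanged by an orthogonal change of basis. To construct a pair with imbalance $C$, it therefore suffices to match the eigenvalues of $C$.

The *compression* of a pair to a subspace restricts both quadratic forms to that subspace. Its kernels are the intersections of $\ker P$ and $\ker Q$ with the subspace. The next two lemmas are proved in Appendix A.

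**Lemma 2.1.**

(a) $\mu_\tau\le\tau$. The value $\mu_\tau$ is nondecreasing in $\tau$ and nonincreasing in $P,Q$ for the semidefinite order. For an orthogonal direct sum it is the maximum over the summands.

(b) If $s>0$ is not a mode, then $K_s$ has exactly $\#\{j:\lambda_j<s\}$ negative eigenvalues. Moreover, $\mu_\tau>0$ if and only if $\lambda_k<\tau$.

(c) A compression to a subspace of codimension $e$ satisfies $\mu'_\tau\le\mu_\tau$ and $\lambda'_j\ge\lambda_{j+e}$.

Two small pairs serve as building blocks. The *scalar pair* with mode $\lambda$ and imbalance $c$ is $P,Q=\sqrt{\lambda^2+c^2/4}\pm c/2$. Its value of $\mu_\tau$ is

$$\phi(\tau,\lambda,c)=\sqrt{\tau^2+c^2/4}-\sqrt{\lambda^2+c^2/4}.$$

This increases in $\tau$ and decreases in $\lambda$. When $\tau>\lambda$ it also decreases in $|c|$.

For $\lambda,x,y\ge0$ put $\nu=\sqrt{(x+y)^2+4\lambda^2}$. The *planar pair* is $(\mathbf a\mathbf a^T,\mathbf b\mathbf b^T)$, where $\mathbf a,\mathbf b\in\mathbb R^2$ satisfy

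$$\mathbf a^T\mathbf b=\lambda,\qquad\|\mathbf a\|^2+\|\mathbf b\|^2=\nu,\qquad\|\mathbf a\|^2-\|\mathbf b\|^2=x-y.$$

The Gram determinant of $\mathbf a,\mathbf b$ is $xy$. The modes are $\lambda,0$, and the imbalance has eigenvalues $x,-y$. Every $2\times2$ pair whose matrices have rank one is of this form. Denote its value of $\mu_\tau$ by $\psi(\tau,\lambda,x,y)$.

**Lemma 2.2.** Let $\tau>0$.

(a) $\psi(\tau,\lambda,x,y)$ is the largest root $\mu$ of
$$(\tau^2-\mu^2)^2-(\tau^2-\mu^2)(\lambda^2+\nu\mu)+xy\mu^2=0.$$
For $x=y=c$ it is the positive root of $\mu^2+\mu\sqrt{c^2+\lambda^2}=\tau(\tau+\lambda)$.

(b) $\psi$ is nondecreasing in $\tau,\lambda$ and nonincreasing in $x,y$.

(c) If $0<\lambda\le\tau$, then $\psi(\lambda,\tau,x,y)\le\psi(\tau,\lambda,x,y)$.

## 3 The Landscape on $\mathcal M_C$

We first express the least Hessian eigenvalue through the *Gram pair* $(W^TW,SS^T)$. We then bound it in terms of $C$ and construct saddles that attain the bound.

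### 3.1 Representing Critical Points by Pairs

Let $\mathcal I\subseteq[1:r]$ have $q\le k$ elements. A pair has *type* $\mathcal I$ if its positive modes are $(\sigma_i)_{i\in\mathcal I}$ and

$$\operatorname{rank}P\le\alpha+q,\qquad\operatorname{rank}Q\le\beta+q.$$

The *residual* of the type is $\tau=\max\{\sigma_i:i\in[1:r]\setminus\mathcal I\}$, with $\tau=0$ if $q=r$. Part (a) of the next lemma restates the known description of critical points [1, 2]. The proof is in Appendix A.

**Lemma 3.1.**

(a) The Gram pairs of critical points are exactly the pairs that have a type. The residual equals $\|E\|_2$.

(b) Type $\mathcal I$ occurs with imbalance $C$ if and only if $n_+\le\alpha+q$ and $n_-\le\beta+q$.

**Theorem 3.1.** A critical point with Gram pair $(P,Q)$ and residual $\tau$ is a strict saddle if and only if $\lambda_k<\tau$. In that case $\lambda_{\min}(\nabla^2J)=-\mu_\tau(P,Q)$.

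*Proof.* Take a compact SVD $-E=\sum_i\tau_iu_iv_i^T$. Criticality gives $W^Tu_i=0$ and $Sv_i=0$. Decompose orthogonally

$$G=G_0+\sum_iu_ig_i^T,\qquad H=H_0+\sum_ih_iv_i^T,\qquad u_i^TG_0=0,\quad H_0v_i=0.$$

The matrices $G_0S+WH_0$, $u_ig_i^TS$ and $Wh_jv_j^T$ are mutually orthogonal. Hence (3) equals

$$\|G_0S+WH_0\|_F^2+\sum_i\left(h_i^TPh_i+g_i^TQg_i-2\tau_ig_i^Th_i\right).$$

The Hessian is thus the orthogonal direct sum of a positive semidefinite map and the matrices $K_{\tau_i}$. Apply Lemma 2.1(a),(b). ∎

### 3.2 Curvature in Terms of Modes and Imbalance

Part (a) of the following theorem is the central inequality. Parts (b) and (c) account for the rank constraints in the definition of a type.

**Theorem 3.2.** Let $(P,Q)$ be a pair with imbalance $C$, and let $\tau>0$.

(a) If $\lambda_j<\tau$, then $\mu_\tau\ge\phi(\tau,\lambda_j,a_j)$.

(b) If $\dim\ker Q\ge i\ge1$, then $\mu_\tau\ge\phi(\tau,0,c_i^+)$. The same holds with $\ker P$ and $c_i^-$. If $\ker P\cap\ker Q\ne\{0\}$, then $\mu_\tau=\tau$.

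(c) Suppose $\ker P\cap\ker Q=\{0\}$, and put $e=\operatorname{rank}P+\operatorname{rank}Q-k$. If more than $e$ modes are positive, then $\mu_\tau\ge\psi(\tau,\lambda_{e+1},c_1^+,c_1^-)$.

*Proof.* (a) Fix $c>a_j$ and a number $s\in(\lambda_j,\tau)$ that is not a mode. Put

$$\rho=\sqrt{s^2+c^2/4},\qquad R=\sqrt{\tau^2+c^2/4},\qquad T=\tfrac12(P+Q)-\rho I.$$

Suppose, for a contradiction, that $\mu_\tau\le R-\rho$. Conjugation by $\frac1{\sqrt2}\left[\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right]$ takes $K_s$ and $K_\tau+(R-\rho)I$ to

$$\begin{bmatrix}T+(\rho-s)I&C/2\\C/2&T+(\rho+s)I\end{bmatrix},\qquad\begin{bmatrix}T+(R-\tau)I&C/2\\C/2&T+(R+\tau)I\end{bmatrix}.$$

Evaluate the first form at $(\sqrt{\rho+s}\,g,\sqrt{\rho-s}\,h)/\sqrt\rho$ and the second at $(\sqrt{R+\tau}\,g,\sqrt{R-\tau}\,h)/\sqrt R$. Since $\rho^2-s^2=R^2-\tau^2=c^2/4$, the results are

$$F_0(g,h)=\left(1+\tfrac s\rho\right)g^TTg+\left(1-\tfrac s\rho\right)h^TTh+\tfrac1\rho N(g,h),$$

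$$F_1(g,h)=\left(1+\tfrac\tau R\right)g^TTg+\left(1-\tfrac\tau R\right)h^TTh+\tfrac1RN(g,h),$$

where

$$N(g,h)=\tfrac c4\left(c\|g\|^2+c\|h\|^2+2g^TCh\right)=N(h,g).$$

By assumption $F_1\ge0$. Because $0<s/\rho<\tau/R$, there is $w\in(0,1)$ with $(2w-1)\tau/R=s/\rho$. Comparing coefficients gives

$$F_0(g,h)=wF_1(g,h)+(1-w)F_1(h,g)+\left(\tfrac1\rho-\tfrac1R\right)N(g,h).\tag{4}$$

The eigenvalues of $N$ are $\frac c4(c\pm a_i)$, and at most $k-j$ of them are negative. Since $\rho<R$, (4) shows that $F_0$ has at most $k-j$ negative eigenvalues. But $F_0$ is congruent to $K_s$, which has at least $k-j+1$ by Lemma 2.1(b).

This contradiction gives $\mu_\tau>\phi(\tau,s,c)$. Let $s\downarrow\lambda_j$ and $c\downarrow a_j$.

(b) By the Courant–Fischer theorem, $\ker Q$ contains a unit vector $g$ with $g^TPg=g^TCg\le c_i^+$. The compression to its span is a scalar pair with mode $0$, so Lemma 2.1(c) gives the bound. The argument for $\ker P$ is symmetric. A common null vector gives the zero scalar pair, for which $\mu_\tau=\tau$.

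(c) Call a pair *split* if the underlying space is the direct sum of its two kernels. The subspace $\ker P\oplus\ker Q$ has codimension $e$. The compression to it is split and has top mode $\lambda'\ge\lambda_{e+1}>0$.

Write this compression as $(AA^T,BB^T)$, with $A,B$ of full column rank and with columns $\mathbf a_i,\mathbf b_i$. By an SVD we may take $A^TB$ rectangular diagonal with first entry $\lambda'$.

Compress again to the orthogonal complement of $\mathbf a_2,\mathbf a_3,\dots$, with projector $\Pi$. This space contains $\mathbf b_1$ and has dimension $1+\operatorname{rank}B$. The new ranks are at most $1$ and $\operatorname{rank}B$. Since the kernels still meet trivially, both bounds are equalities and the new pair is split. Its top mode is

$$\|B^T\Pi\mathbf a_1\|\ge\mathbf b_1^T\mathbf a_1=\lambda'.$$

Repeat this step with the two matrices exchanged. The result is a planar pair with top mode at least $\lambda_{e+1}$. Its imbalance is a compression of $C$, so $x\le c_1^+$ and $y\le c_1^-$. Lemmas 2.1(c) and 2.2(b) finish the proof. ∎

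### 3.3 The Flattest Saddle of a Given Type

For $z\in[1:k]$ define

$$\kappa_z=\min\{a_{k-z+1},\;c^+_{z-\beta},\;c^-_{z-\alpha}\}.$$

This is nonincreasing in $z$.

**Theorem 3.3.** Consider a type with $\lambda_k<\tau$ that occurs on $\mathcal M_C$, and put $z=k-q$. Set $\hat a_j=a_j$ for $j\le q$ and $\hat a_j=\kappa_z$ for $j>q$.

(a) Every critical point of this type in $\mathcal M_C$ satisfies
$$\lambda_{\min}(\nabla^2J)\le-\max_{j\in[1:k]}\phi(\tau,\lambda_j,\hat a_j).$$

(b) If $z\le\alpha+\beta$, some such point attains equality.

*Proof.* (a) Terms with $\lambda_j\ge\tau$ are nonpositive and can be ignored. Theorem 3.2(a) handles the other terms with $j\le q$. If $z\ge1$, use Theorem 3.2(a) with $j=q+1$, together with Theorem 3.2(b) and the bounds $\dim\ker Q\ge z-\beta$ and $\dim\ker P\ge z-\alpha$. These give $\mu_\tau\ge\phi(\tau,0,\kappa_z)$.

(b) If $z\ge1$ and $\kappa_z=0$, part (a) and Lemma 2.1(a) give $\mu_\tau=\tau$ at every point of the type, so equality holds.

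Suppose $z\ge1$ and $\kappa_z>0$. Let $N_\pm$ count the eigenvalues of $\pm C$ that are at least $\kappa_z$. Each of

$$N_++N_-,\qquad N_++\beta,\qquad\alpha+N_-,\qquad\alpha+\beta$$

is at least $z$. Therefore $\min\{N_+,\alpha\}+\min\{N_-,\beta\}\ge z$. Select $z$ eigenvalues of $C$ of absolute value at least $\kappa_z$, with at most $\alpha$ positive and at most $\beta$ negative. Give each a scalar pair with mode $0$. If $z=0$, select none.

Order the remaining $q$ eigenvalues by increasing absolute value. The $j$-th has absolute value at least $a_j$; give it the scalar pair with mode $\lambda_j$. The direct sum of all these pairs has the required type and imbalance. By Lemma 2.1(a) and the monotonicity of $\phi$, its value of $\mu_\tau$ is at most the stated maximum. Lemma 3.1(a) supplies the critical point. ∎

For $C=0$ the maximum is $\tau-\lambda_k$, which is the value found in [1].

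## 4 The Sharp Negative Bound on $\lambda_{\min}(\nabla^2J)$ Over Strict Saddles

### 4.1 Prescribed Imbalance

It remains to minimize over types. Put $p=\min\{k,r\}$ and $\ell=\#\{i:\sigma_i>\sigma_p\}$. A repeated singular value at the cutoff contributes

$$\gamma_{\rm tie}=\begin{cases}\phi(\sigma_\ell,\sigma_k,a_\ell),&k<r,\ \sigma_k=\sigma_{k+1}\text{ and }\ell\ge1,\\\infty,&\text{otherwise.}\end{cases}$$

Also set

$$z=k-p+1,\qquad t=z-\alpha-\beta,\qquad\kappa=\kappa_z,\qquad\delta=\phi(\sigma_r,0,\kappa).$$

**Theorem 4.1.** For every symmetric $C$ we have $\gamma(C)=\min\{\gamma_{\rm tie},\gamma_*\}>0$, where $\gamma_*$ is as follows.

(a) If $\sigma_p>\sigma_r$, then $\gamma_*=\phi(\sigma_k,\sigma',\|C\|_2)$, where $\sigma'$ is the largest singular value strictly below $\sigma_k$.

Now suppose $\sigma_p=\sigma_r$. If $n_+\ge\alpha+p$ or $n_-\ge\beta+p$, then $\gamma_*=\infty$. Otherwise:

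(b) If $t\le0$, then $\gamma_*=\delta$.

(c) If $1\le t<p$, put $\psi_i=\psi(\sigma_r,\sigma_{p-t-1+i},c_i^+,c_i^-)$ for $i\in[1:t]$. Then
$$\max\{\delta,\psi_1\}\le\gamma_*\le\max\{\delta,\psi_1,\dots,\psi_t\}.$$
In particular, $\gamma_*=\max\{\delta,\psi_1\}$ when $t=1$.

(d) If $t\ge p$, then $\gamma_*=\sigma_r$.

*Proof.* First consider a strict saddle with $\lambda_k\ge\sigma_p$. Then $q=k=p$ and $\tau>\sigma_k$, so its type omits an index in $[1:\ell]$. It follows that $\ell\ge1$ and that at least $k+1$ singular values are at least $\sigma_k$. Thus $\gamma_{\rm tie}$ is finite. Also $\tau\ge\sigma_\ell$ and $\lambda_\ell=\sigma_k$, so Theorem 3.2(a) gives $\mu_\tau\ge\gamma_{\rm tie}$.

Conversely, when $\gamma_{\rm tie}$ is finite, it is attained by type $[1:k+1]\setminus\{\ell\}$. This follows from Theorem 3.3(b), since by Lemma 3.1(b) every type with $q=k$ occurs on every $\mathcal M_C$.

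Define $\gamma_*$ as the infimum of $\mu_\tau$ over the remaining strict saddles, those with $\lambda_k<\sigma_p$.

(a) Here $p=k<r$. Each remaining saddle has $\lambda_k\le\sigma'$. Its type omits an index in $[1:k]$, so $\tau\ge\sigma_k$. Theorem 3.2(a) with $j=k$ gives the lower bound. By Theorem 3.3(b), it is attained by the type with modes $\sigma_1,\dots,\sigma_{k-1},\sigma'$.

Now let $\sigma_p=\sigma_r$. The remaining saddles are exactly the critical points with $q\le p-1$. Lemma 3.1(b) gives the stated condition for there to be none. If there are any, it also shows that type $[1:p-1]$ occurs; this type has residual $\sigma_r$. Every remaining saddle has $\tau\ge\sigma_r$ and $k-q\ge z$. Theorem 3.3(a) and Lemma 2.1(a) therefore give

$$\delta\le\gamma_*\le\sigma_r.\tag{5}$$

Every remaining saddle also satisfies

$$e:=\operatorname{rank}P+\operatorname{rank}Q-k\le\alpha+\beta+2q-k\le q-t.\tag{6}$$

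(b) Apply Theorem 3.3(b) to type $[1:p-1]$.

(c) If the kernels of $P$ and $Q$ meet nontrivially, then $\mu_\tau=\tau\ge\sigma_r\ge\psi_1$. Otherwise $0\le e\le q-t$, and for each $i\in[1:t]$,

$$\min\{\tau,\lambda_{e+i}\}\ge\sigma_r,\qquad\max\{\tau,\lambda_{e+i}\}\ge\sigma_{p-t-1+i}.\tag{7}$$

The first inequality holds because $e+i\le q$. For the second, let $j=p-t-1+i\ge e+i$. Either the type contains $[1:j]$, so that $\lambda_{e+i}\ge\sigma_j$, or it does not, so that $\tau\ge\sigma_j$.

Theorem 3.2(c), inequality (7) with $i=1$, and Lemma 2.2(b),(c) give $\mu_\tau\ge\psi_1$. With (5), this proves the lower bound.

If $\kappa=0$, then $\delta=\sigma_r$ and (5) proves the upper bound. If $\kappa>0$, then $c^+_{\alpha+t}\ge\kappa$ and $c^-_{\beta+t}\ge\kappa$. Form the direct sum of the following pairs.

1. For $i\in[1:t]$, take the planar pair with parameters $(\lambda,x,y)=(\sigma_{p-t-1+i},c_i^+,c_i^-)$.
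2. Take scalar pairs of mode $0$ with imbalances $c^+_{t+1},\dots,c^+_{t+\alpha}$ and $-c^-_{t+1},\dots,-c^-_{t+\beta}$.
3. Use the other $p-1-t$ eigenvalues of $C$ for scalar pairs with modes $\sigma_1,\dots,\sigma_{p-1-t}$.

The sum has type $[1:p-1]$ and the required imbalance. In the three groups, $\mu_{\sigma_r}$ is respectively equal to $\psi_i$, at most $\delta$, and at most $0$. This proves the upper bound.

(d) By (6), $e<0$, so the kernels meet nontrivially. Hence $\mu_\tau=\tau\ge\sigma_r$, and (5) finishes the proof. ∎

Parts (a) and (b) give (1) and (2). The condition $2\le t<p$ is equivalent to $m+n-r<k<m+n-1$, so the theorem is exact for every other width. The case $t=1$ includes the square factorization $k=m=n=r\ge2$. For $k\ge r$, the alternative $\gamma_*=\infty$ agrees with the imbalance condition under which [13] proves global convergence.

Formula (1) involves only the gap at the cutoff. Even for $C=0$, this sharpens the estimate $\min_{j\le k}(\sigma_j-\sigma_{j+1})$ given in the discussion in [1]. It also gives the exact cost of large imbalance:

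$$\gamma(C)\sim\frac{\sigma_k^2-\sigma_{k+1}^2}{\|C\|_2}\qquad\text{as }\|C\|_2\to\infty.$$

Formula (2) behaves differently. There the $k-r$ largest absolute eigenvalues of $C$ have no effect, so an imbalance of rank at most $k-r$ costs nothing, however large it is.

For the exceptional widths, $\kappa=0$ gives $\gamma_*=\sigma_r$ by (5). The next theorem, proved in Appendix B, covers $\kappa>0$.

**Theorem 4.2.** In case (c) of Theorem 4.1, suppose $\kappa>0$. Let $C_\pm=\operatorname{diag}(c_1^\pm,\dots,c_t^\pm)$ and

$$\eta=\min_Y\|C_+^{-1/2}YC_-^{-1/2}\|_2,$$

where $Y$ ranges over the $t\times t$ matrices with singular values $\sigma_{p-t},\dots,\sigma_{p-1}$. Put $\bar\gamma=\min\{\sigma_r,\delta+\sigma_r\eta\}$. Then $\frac49\bar\gamma\le\gamma_*\le\bar\gamma$.

### 4.2 Bounded Imbalance

Discrete gradient methods do not conserve $C$ exactly, so it is useful to assume only a norm bound. Let $\Gamma(c)=\inf_{\|C\|_2\le c}\gamma(C)$. This constant has an exact formula at every width.

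**Corollary 4.1.** For every $X$, $k$ and $c\ge0$, we have $\Gamma(c)=\min\{\Gamma_{\rm tie},\Gamma_*\}$. Here $\Gamma_{\rm tie}$ is $\gamma_{\rm tie}$ with $a_\ell$ replaced by $c$, and

$$\Gamma_*=\begin{cases}\phi(\sigma_k,\sigma',c),&\sigma_p>\sigma_r,\\\phi(\sigma_r,0,c),&\sigma_p=\sigma_r,\ t\le0,\\\psi(\sigma_r,\sigma_{p-t},c,c),&\sigma_p=\sigma_r,\ 1\le t<p,\\\sigma_r,&\sigma_p=\sigma_r,\ t\ge p.\end{cases}$$

*Proof.* The lower bound follows from Theorem 4.1 and monotonicity. For attainment in the first case, take $C=cI$. In the last case $\Gamma_{\rm tie}=\infty$, since $k\ge r$ or $k=1$, and we take $C=0$.

In the two middle cases, $k\le(\alpha+p-1)+(\beta+p-1)$. Choose $C$ diagonal with entries $\pm c$, using at most $\alpha+p-1$ plus signs and at most $\beta+p-1$ minus signs. There are then at least $z-\beta$ plus signs and at least $z-\alpha$ minus signs. Hence $a_j=\kappa=c$ for all $j$, and $c_i^\pm=c$ for $1\le i\le t$. In the third case, Lemma 2.2 shows that $\psi_1$ dominates every $\psi_i$ and also $\delta=\psi(\sigma_r,0,c,c)$. Theorem 4.1 now gives equality. ∎

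## 5 Conclusion

The uniform curvature bound of [1] extends, with an explicit constant, from $\mathcal M_0$ to every set $\mathcal M_C$. The flattest saddles under a norm bound on the imbalance can always be assembled from scalar and planar pairs. The same is true for each prescribed $C$ outside the range $m+n-r<k<m+n-1$. Inside that range we have determined $\gamma(C)$ within a factor $9/4$; its exact value for a general $C$ is left open.

## Appendix A Auxiliary Lemmas and Proofs

**Proof of Lemma 2.1.** (a) The direct sum statement is immediate. The others follow from

$$\mu_\tau=\max_{\|g\|^2+\|h\|^2=1}\left(2\tau|g^Th|-g^TPg-h^TQh\right).$$

(b) We have $\det K_s=\det(PQ-s^2I)\ne0$. Replacing $P$ by $P+\varepsilon I$ for small $\varepsilon>0$ changes neither count, so assume $P\succ0$. The Schur complement $Q-s^2P^{-1}$ is congruent to $P^{1/2}QP^{1/2}-s^2I$, which gives the count.

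If $\lambda_k<\tau$, choose a non-mode $s\in(\lambda_k,\tau)$; then $\mu_\tau\ge\mu_s>0$. If $0<\tau\le\lambda_k$, let $s\uparrow\tau$ to obtain $K_\tau\succeq0$. The case $\tau=0$ is clear.

(c) The matrix $K'_s$ is a compression of $K_s$, so $\mu'_\tau\le\mu_\tau$. Suppose $\lambda'_j<s<\lambda_{j+e}$, with $s$ a mode of neither pair. Then $K'_s$ has at least $k-e-j+1$ negative eigenvalues, while $K_s$ has at most $k-e-j$. This is impossible. ∎

**Proof of Lemma 2.2.** (a) For $\mu\ne0$, the matrix

$$M=P+Q+PQ/\mu=[\mathbf a\ \mathbf b]\begin{bmatrix}1&\lambda/\mu\\0&1\end{bmatrix}[\mathbf a\ \mathbf b]^T$$

has trace $\nu+\lambda^2/\mu$ and determinant $xy$. The stated quartic is therefore

$$\det(\mu M-(\tau^2-\mu^2)I)=\det(K_\tau+\mu I).$$

For $x=y=c$ it equals $\big(\tau^2-\mu^2-\mu\sqrt{c^2+\lambda^2}\big)^2-\lambda^2\tau^2$, which gives the quadratic.

(b) Monotonicity in $\tau$ and the bounds $0<\psi\le\tau$ follow from Lemma 2.1. Fix $0<\mu<\tau$ and put $\omega=(\tau^2-\mu^2)/\mu$.

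The eigenvalues of $M$ are real, since $\mu M+\mu^2I=(P+\mu I)(Q+\mu I)$. Apply Lemma 2.1(b) to the pair $(P+\mu I,Q+\mu I)$. It shows that $\psi\le\mu$ exactly when both eigenvalues of $M$ are at least $\omega$. Their product is $xy$ and their sum is at least $x+y$, so the smaller is at most $\min\{x,y\}$. Hence $\psi\le\mu$ is equivalent to

$$\min\{x,y\}\ge\omega\quad\text{and}\quad xy\ge\omega(\nu+\lambda^2/\mu-\omega).\tag{8}$$

These conditions persist when $\lambda$ decreases. They also persist when $x$ or $y$ increases, because $\nu$ is 1-Lipschitz in each variable and $x,y\ge\omega$.

(c) Let $\mu=\psi(\tau,\lambda,x,y)$. Since $\psi(\lambda,\tau,x,y)\le\lambda$, we may assume $\mu<\lambda$. Let $\omega',\nu'$ be $\omega,\nu$ with $\tau$ and $\lambda$ exchanged, and put $\Delta=\omega-\omega'\ge0$.

By (8), $\min\{x,y\}\ge\omega\ge\omega'$ and $xy\ge\omega(\nu+\mu-\Delta)$. We need $xy\ge\omega'(\nu'+\mu+\Delta)$. Using $\nu'^2-\nu^2=4\mu\Delta$, we find

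$$\omega(\nu+\mu-\Delta)-\omega'(\nu'+\mu+\Delta)=\Delta(\nu-\omega-\omega')+\Delta\mu\left(1-\frac{4\omega'}{\nu+\nu'}\right).$$

This is nonnegative because $\nu'\ge\nu\ge x+y\ge2\omega$. ∎

**Proof of Lemma 3.1.** (a) At a critical point, $WS$ and $E$ have orthogonal column spaces and orthogonal row spaces. Their positive singular values therefore partition those of $X=WS-E$. If $\operatorname{rank}(WS)=q$, then $\operatorname{rank}E=r-q$. The equations $W^TE=0$ and $ES^T=0$ give the two rank bounds.

Conversely, write a pair of type $\mathcal I$ as $(AA^T,BB^T)$, where $A$ has $\alpha+q$ columns and $B$ has $\beta+q$ columns. After multiplying them on the right by orthogonal matrices, $A^TB$ is rectangular diagonal with entries $(\sigma_i)_{i\in\mathcal I}$ followed by zeros.

Let $U_{\mathcal I},V_{\mathcal I}$ hold the corresponding singular vectors of $X$. Let $U_0,V_0$ be orthonormal bases of $\ker X^T$ and $\ker X$. Set $W=[U_{\mathcal I}\ U_0]A^T$ and $S=B[V_{\mathcal I}\ V_0]^T$. Then $-E$ is the part of the SVD of $X$ indexed by $[1:r]\setminus\mathcal I$. Hence $(W,S)$ is critical, and it has the given Gram pair.

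(b) Necessity follows from $n_+\le\operatorname{rank}P$ and $n_-\le\operatorname{rank}Q$.

For sufficiency, mark $d_+=\max\{n_+-\alpha,0\}$ positive and $d_-=\max\{n_--\beta,0\}$ negative eigenvalues of $C$. Both numbers are at most $q$.

- If $d_++d_-\le q$, choose $q$ eigenvalues that include the marked ones, and use each for a scalar pair.
- Otherwise, form $d_++d_--q$ planar pairs, each from one marked eigenvalue of either sign. Use the other marked eigenvalues for scalar pairs.

Either way there are $q$ blocks, and we assign them the $q$ positive modes. Give all unused eigenvalues scalar pairs of mode $0$. At most $\alpha$ of the unused eigenvalues are positive and at most $\beta$ are negative, so the rank bounds hold. ∎

## Appendix B The Exceptional Widths

**Proof of Theorem 4.2.**

*Lower bound.* Consider a saddle counted by $\gamma_*$, and write $\mu=\mu_\tau$. We may assume $\mu<\frac49\sigma_r$. Then $\varepsilon=\mu/\tau<\frac49$, and the kernels of $P,Q$ meet trivially.

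Let $Z_1,Z_2$ be orthonormal bases of $\ker Q$ and $\ker P$, respectively, and put $M=Z_1^TZ_2$. Testing $K_\tau$ on a unit vector from each kernel gives $\|M\|_2\le\varepsilon$.

Set $P_1=Z_1^TCZ_1$ and $Q_1=-Z_2^TCZ_2$. In the basis $Z=[Z_1\ Z_2]$, the two compressed forms are $\operatorname{diag}(P_1,0)$ and $\operatorname{diag}(0,Q_1)$. The positive modes of the compression are therefore the positive singular values of

$$Y'=P_1^{1/2}NQ_1^{1/2},\qquad N=[(Z^TZ)^{-1}]_{12}=-M(I-M^TM)^{-1}.$$

By Lemma 2.1(c) and (7), for $i\le t$ the $i$-th singular value of $Y'$ is at least $\lambda_{e+i}\ge(\sigma_r/\tau)\sigma_{p-t-1+i}$. Hence there are contractions $R_1,R_2$ with

$$R_1Y'R_2=(\sigma_r/\tau)\Sigma,\qquad\Sigma=\operatorname{diag}(\sigma_{p-t},\dots,\sigma_{p-1}).$$

By interlacing, the $i$-th singular values of $R_1P_1^{1/2}$ and $Q_1^{1/2}R_2$ are at most $\sqrt{c_i^+}$ and $\sqrt{c_i^-}$. Their SVDs give

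$$R_1P_1^{1/2}=O_1C_+^{1/2}R_1',\qquad Q_1^{1/2}R_2=R_2'C_-^{1/2}O_2,$$

with $O_1,O_2$ orthogonal and $R_1',R_2'$ contractions. Taking $Y=O_1^T\Sigma O_2^T$ in the definition of $\eta$ yields

$$\sigma_r\eta\le\tau\|N\|_2\le\frac{\mu}{1-\varepsilon^2}\le\frac{81}{65}\mu.$$

Since $\delta\le\mu$, we obtain $\bar\gamma\le\frac{146}{65}\mu<\frac94\mu$.

*Upper bound.* We replace the $t$ planar pairs in the proof of Theorem 4.1(c) by one pair of size $2t$. For $\Theta\in\mathbb R^{t\times t}$ let

$$A_0=\begin{bmatrix}C_+^{1/2}(I+\Theta\Theta^T)^{1/2}\\C_-^{1/2}\Theta^T\end{bmatrix},\qquad B_0=\begin{bmatrix}C_+^{1/2}\Theta\\C_-^{1/2}(I+\Theta^T\Theta)^{1/2}\end{bmatrix}.$$

Then $A_0A_0^T-B_0B_0^T=\operatorname{diag}(C_+,-C_-)$.

Multiply $A_0$ on the right by the orthogonal matrix that makes its top block symmetric positive definite, and call the result $A$. Define $B$ in the same way from the bottom block of $B_0$. These polar factors are continuous and even in $\Theta$. The square of the top block of $A$ is $C_+^{1/2}(I+\Theta\Theta^T)C_+^{1/2}$, so $A^TA\succeq C_+$. Likewise $B^TB\succeq C_-$.

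The map $\Theta\mapsto A^TB$ is continuous and odd. If $u,v$ are top singular vectors of $\Theta$ and $\theta=\|\Theta\|_2$, then

$$\|A^TB\|_2\ge u^TA_0^TB_0v=\theta\sqrt{1+\theta^2}\,(u^TC_+u+v^TC_-v)\ge2\kappa\theta.$$

Borsuk's theorem [15] states that a continuous odd map from a closed ball centered at $0$ in $\mathbb R^d$ to $\mathbb R^d$, with no zero on the boundary, has odd degree at $0$. By the displayed growth bound, on a large ball the degree at any given $Y$ equals the degree at $0$. Our map is therefore onto. Choose $\Theta$ so that $A^TB$ is a minimizer $Y$ in the definition of $\eta$. The pair $(AA^T,BB^T)$ then has the same ranks, modes and imbalance spectrum as the blocks it replaces.

Let $\Pi_A,\Pi_B$ be the orthogonal projectors onto the ranges of $A,B$. These ranges are complementary, since the imbalance is invertible. The cosines of their principal angles are at most

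$$\|(A^TA)^{-1/2}Y(B^TB)^{-1/2}\|_2\le\eta.$$

We have $AA^T\succeq\kappa\Pi_A$ and $BB^T\succeq\kappa\Pi_B$, so by Lemma 2.1(a) it suffices to bound $\mu_{\sigma_r}(\kappa\Pi_A,\kappa\Pi_B)$. The principal vectors split this pair into planar pairs with $\|\mathbf a\|^2=\|\mathbf b\|^2=\kappa$ and $\lambda\le\kappa\eta$. By Lemma 2.2(a), each has a value $\mu$ satisfying

$$\mu^2+\kappa\mu\le\sigma_r^2+\kappa\sigma_r\eta.$$

Since $\delta^2+\kappa\delta=\sigma_r^2$, this gives $\mu\le\delta+\sigma_r\eta$. The scalar blocks contribute at most $\delta$. Together with (5), we conclude that $\gamma_*\le\bar\gamma$. ∎
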